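# Understanding Convergent Cross Mapping via a Delay Embedding Theorem for Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergent cross mapping (CCM) infers causation in a deterministic system by testing whether one time series determines another. It is usually justified by Takens' theorem. That theorem does not cover networks, where each variable depends only on its parents and each sensor reads a single node. We prove a delay embedding theorem for every directed graph with self-dependent nodes. For generic discrete-time dynamics on the graph, $2N+1$ consecutive readings of one node determine the state of all its ancestors, where $N$ is their total dimension. This number is optimal for every graph. We then show that, on any attractor, the information shared by several groups of sensors is the trajectory of their common ancestors together with a label taking finitely many values. The label cannot be removed in general. Consequently, exact cross mapping detects every causal path, and its only false positives come from generalized synchronization, possibly multivalued. The proofs carry the shared-information argument of Kong et al. from masked autoencoders to dynamical systems.

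## 1. Introduction

CCM [19] is a standard tool for causal inference in ecology, climate science and neuroscience. It rests on two working assumptions:

1. If $j$ drives $i$, directly or through hidden variables, then the time series of $i$ determines the state of $j$.
2. If the series of $i$ determines that of $j$ although $j$ does not drive $i$, then some form of synchronization is responsible.

Methods that reconstruct a hidden driver from its responses [7, 16] add a third: what the responses have in common is the driver.

The usual support for the first assumption is Takens' theorem [20], which holds after a small perturbation of the dynamics and the sensor. That perturbation may couple every pair of nodes, and it may let the sensor read every node. It therefore destroys the graph that one wants to infer. Stark [18] removed this objection for one driver and one response. To our knowledge, the problem has remained open for general graphs. The other two assumptions do not follow from an embedding theorem at all. Data lie on an attractor, which can tie together variables that the graph keeps apart.

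Our starting point is the analysis of masked autoencoders by Kong et al. [11]. They consider a latent hierarchy in which every mechanism is invertible, so that one can backtrack from a group of pixels to its ancestors. The information shared by masked and visible pixels then sits at their common ancestors. It is identified by varying the private part of one view while the other view stays fixed.

Both steps meet an obstacle in dynamics. A mechanism with several parents lowers dimension, so it is not invertible. Private states cannot be varied freely on an attractor. We overcome the first obstacle by showing that, among any $2N+1$ time steps, there is one at which backtracking works anyway. We overcome the second by varying the private states in the remote past.

**Contributions.**

- We prove a delay embedding theorem on arbitrary networks, with the optimal window length for state recovery. Feedback loops, hidden nodes and non-invertible dynamics are allowed (Theorem 1).
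- We show that hidden common drivers are identifiable on every attractor up to a finite label, and exactly when the trapping region is a product (Theorem 2).
- We deduce the two assumptions behind CCM (Corollary 3). Examples show that the exceptions in our statements occur robustly.

## 2. Theoretical Understanding

### 2.1. A Networked Data-generating Process

Let $G$ be a finite directed graph on a node set $V$, possibly with cycles. Write $\mathrm{Pa}(v)$ for the parents of $v$. Write $\mathrm{An}(S)$ for the nodes with a directed path into $S$, including $S$ itself. A set $A$ is *ancestral* if $\mathrm{An}(A)=A$.

**Assumption 1** (Data-generating process). *Every node is one of its own parents. The state $z_v$ lies in a closed connected smooth manifold $M_v$ of dimension $d_v\ge1$, and*

$$z_v(t+1)=g_v\big(z_{\mathrm{Pa}(v)}(t)\big),\qquad x_v(t)=\varphi_v\big(z_v(t)\big),$$

*where $g_v$ and $\varphi_v:M_v\to\mathbb R$ are smooth.*

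All states are latent, and the readings $x_v$ are available only at some nodes. Let $M_A=\prod_{v\in A}M_v$ and $M=M_V$, and let $g:M\to M$ be the joint update. Every ancestral set evolves autonomously. We put $N_s=\sum_{v\in \mathrm{An}(s)}d_v$.

A *system* is a tuple $(g_v,\varphi_v)_{v\in V}$. A property is *generic* if it holds on a countable intersection of open dense sets of systems in the $C^\infty$ topology. The graph is fixed, so perturbations never add an edge or widen a sensor.

**Assumption 2** (Attractor). *There is a nonempty compact set $U\subseteq M$ with $g(U)\subseteq U$ such that $\Lambda=\bigcap_{t\ge0}g^t(U)$ lies in the interior of $U$.*

A *box* is a product $\prod_v B_v$ with $B_v\subseteq M_v$. Let $K$ be the least number of boxes contained in $U$ that cover $\Lambda$. It is finite by compactness, and $K=1$ if $U$ is a box.

### 2.2. Convergent Cross Mapping

**Delay coordinates.** The delay map $\Phi_{s,k}:M_{\mathrm{An}(s)}\to\mathbb R^k$ sends an initial state to $(x_s(0),\dots,x_s(k-1))$.

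**Records.** Let $\Omega$ be the set of orbits $(z(t))_{t\in\mathbb Z}$ in $U$. We call them *trajectories*, and they all lie in $\Lambda$. The *record* of a sensor set $S$ is $(x_S(t))_{t\in\mathbb Z}$. If one orbit in $U$ has $\omega$-limit set $\Lambda$, the records are exactly the limits of its time-shifted readings. A single infinite time series then determines them.

**Cross mapping.** Node $i$ *cross-maps* node $j$ if, on $\Omega$, the record of $j$ is a function of the record of $i$. This is the noiseless, infinite-data form of the CCM test.

**Shared information.** Let $S_1,\dots,S_r$ be sets of sensors, called *views*. A mask and its complement give the case $r=2$. Link two trajectories if some view has the same record on both. Let $\hat c$ be the class of a trajectory under the equivalence relation generated by these links. A statistic can be computed from each view separately exactly when it is a function of $\hat c$. This is the common part of Gács and Körner [6], and it is defined by the records alone.

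### 2.3. Identifiability Theory

We first show that the invertibility assumed in [11] holds automatically once a sensor is read over time.

**Theorem 1** (Recovering the ancestors). *Under Assumption 1, a generic system has the following properties for every node $s$, with $N=N_s$.*

1. *The state $z_{\mathrm{An}(s)}(2N)$ is a continuous function of $x_s(0),\dots,x_s(2N)$, over all initial states in $M$.*
2. *If $g$ is a diffeomorphism, then $\Phi_{s,k}$ is a topological embedding for $k\ge2N+1$ and a smooth embedding for $k\ge3N$.*
3. *If in addition $G$ has no cycles other than self-loops, then $\Phi_{s,k}$ is a smooth embedding for $k\ge2N+1$.*

*The length $2N+1$ is optimal. For every graph, choice of manifolds and node $s$, there is a nonempty open set of systems for which $g$ is a diffeomorphism and $\Phi_{s,2N}$ is not injective.*

The proof is in Appendix A. Smooth embeddings of a compact manifold form an open set, so the smooth statements hold on an open dense set of the invertible systems.

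Next we locate the shared information in the graph.

**Theorem 2** (Identifiability of hidden drivers). *For a generic system, the following holds for every attractor as in Assumption 2 and all views $S_1,\dots,S_r$. Let $c$ be the trajectory of the common ancestors $C=\bigcap_l\mathrm{An}(S_l)$. Then $c=h(\hat c)$ for a map $h$ that commutes with the time shift and is at most $K$-to-one. In particular, $h$ is one-to-one if $U$ is a box.*

**Corollary 3** (Correctness of cross mapping). *For a generic system, any attractor and any observed nodes $i,j$, let $C=\mathrm{An}(i)\cap\mathrm{An}(j)$.*

1. *If $j\in\mathrm{An}(i)$, then $x_j(t)$ is a continuous function of $x_i(t-2N_i),\dots,x_i(t)$.*
2. *If $j\notin\mathrm{An}(i)$ and $i$ cross-maps $j$, then each trajectory of $C$ is compatible with at most $K$ trajectories of $\mathrm{An}(j)$. If moreover $C=\emptyset$, then every trajectory of $j$ is periodic.*

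Both proofs are in Appendix B.

**Assumption interpretation.** Self-dependence says that a variable's next value may depend on its present one. It is used in the counting argument of Appendix A. Dynamics on a bounded Euclidean box can be extended to a torus, so compactness is a mild restriction. Assumption 2 is the usual notion of an attracting set, and requires neither hyperbolicity nor an invariant measure.

**Why does cross mapping work?** Compare two orbits with equal readings. A difference between them can stay away from the sensor only through coincidences, each of which imposes an equation on a mechanism or on the sensor. The two initial states supply $2N$ parameters, which generically pay for at most $2N$ such time steps. At a step with no coincidence, equality propagates from the sensor back to all its ancestors.

**Takeaway:** *One generic sensor recovers everything upstream, and the window length depends only on the upstream dimension.*

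**When does cross mapping mislead?** In part 2 of Corollary 3, node $j$ lies outside $C$, yet it has only finitely many possible responses to $C$. This is multivalued generalized synchronization [15]. A hidden confounder that does not synchronize $j$ in this sense cannot produce an exact cross map.

**Takeaway:** *An exact cross map means either a causal path or synchronization.*

## 3. Examples

The following examples are analytical. We report no experiments.

### 3.1. The Mask Selects the Driver

Take hidden nodes $a,b,b'$ and observed nodes $1,2,3$, all one-dimensional, with edges

$$a\to b,\qquad a\to b',\qquad b\to1,\qquad b\to2,\qquad b'\to3 .$$

Seven readings of node 1 generically recover $(z_a,z_b,z_1)$. The two-block theorem of [18] does not give this, since its perturbations may add the edge $a\to1$.

Suppose the trapping region is a box. Masking $\{1\}$ against $\{2,3\}$ identifies the trajectory of $(z_a,z_b)$. Masking $\{1,2\}$ against $\{3\}$ identifies that of $z_a$ alone, although $a$ has no observed child.

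### 3.2. The Finite Label Is Unavoidable

Take two uncoupled nodes, each with a hyperbolic attracting orbit of period two. Let $\Lambda$ be one period-two orbit of the product. There are no common ancestors, yet either sensor reveals the phase of the other, so $\hat c$ takes two values. This persists under perturbation. A hidden period-two oscillator driving both nodes can produce the same records, so no method can decide whether the phase belongs to a driver.

### 3.3. Synchronization Produces False Positives

Take $i\leftarrow a\to j$ with $M_j$ a circle. Let $g_j$ take values in a short arc and contract $z_j$ uniformly there. Then the trajectory of $a$ determines that of $j$. These conditions are open, so by Theorem 1 there are generic systems in which $i$ cross-maps $j$ with no path from $j$ to $i$.

## 4. Related Work

### 4.1. Delay Embedding

The window length $2N+1$ is due to Takens [20] and Aeyels [1]. Later versions treat fractal sets [17], non-invertible maps [21], several sensors [5] and almost-sure recovery [3]. In these results the sensor is perturbed as a function of the whole state.

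The closest predecessor of Theorem 1 is Stark's theorem for forced systems [18]. It allows a fixed driver, subject to conditions on its periodic orbits, but the response must be free to depend on the whole driver state. We perturb every mechanism and respect an arbitrary graph.

### 4.2. Observability of Networks

Lin's structural theory [13] covers linear networks, and Angulo et al. [2] study local observability of nonlinear ones. Joly [10] proves generic observation results for continuous-time cell networks in which the state of a cell is watched over a time interval. Cummins et al. [4] extend embedding theory to the nested autonomous subsystems of an interaction graph, and show that reconstructions reveal at most its transitive closure. We know of no earlier result giving global recovery from finitely many single-node readings on every graph.

### 4.3. Identifiability of Shared Variables

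Sauer [16] reconstructs shared dynamics by gluing together recurrences of several responses, and relates the result to the driver by a semiconjugacy. Gilpin [7] develops this into a practical algorithm. Our $\hat c$ is essentially the same gluing. Theorem 2 shows that it loses nothing of the driver and adds only a finite label.

For static data, identification of a shared block appears in [22], and its location in a hierarchy in [11]. The guarantees for whole hierarchies in [12, 14] require two pure children per latent variable. We recover common ancestors as blocks, without such a condition.

## 5. Conclusion

On any network of self-dependent nodes, a generic sensor determines its ancestors within $2N+1$ steps. Groups of sensors determine their common ancestors up to a finite label. These facts justify exact cross mapping and describe its failures.

The results concern noiseless discrete-time systems, and we give no finite-sample rates. For graphs with feedback loops, we do not know whether the $3N$ readings used for a *smooth* embedding can be reduced to $2N+1$.

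## A. Proof for Theorem 1

Fix $s$. We may discard the nodes outside $A=\mathrm{An}(s)$, provided that invertibility passes to the subsystem. It does. If $g$ is a diffeomorphism, the diagonal blocks of its block triangular Jacobian are invertible. Each fibre of $M\to M_A$ is compact and connected, so it is mapped onto a fibre. Injectivity of $g$ then gives injectivity on $M_A$.

From now on $V=\mathrm{An}(s)$ and $\dim M=N$.

### A.1. Counting equations

The first lemma is a standard form of multijet transversality [8]. By a *function of the system* we mean one of the $g_v$ or $\varphi_s$.

**Lemma 4.** *Let $\mathcal P$ be a manifold. Let each point of $\mathcal P$ determine, smoothly, a fixed finite number of pairwise distinct arguments for each function of the system. Let $\mathcal J\to\mathcal P$ be the bundle of possible values and first derivatives at these arguments, so that each system defines a section. If $\Sigma\subseteq\mathcal J$ is a countable union of submanifolds of codimension greater than $\dim\mathcal P$, then the section of a generic system misses $\Sigma$.*

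*Proof.* The set $\Sigma$ is a countable union of compact sets, and missing a compact set is an open condition. It remains to prove density.

Embed the manifolds in Euclidean spaces, with tubular retractions $\rho_v$ onto $M_v$. Perturb $g_v$ to $\rho_v\circ(g_v+\theta_v)$ and $\varphi_s$ to $\varphi_s+\theta_0$. Here $\theta$ ranges over a small ball $\Theta$ of polynomial maps of a fixed large degree, each in the variables of the function it perturbs.

The arguments are distinct, so Hermite interpolation shows that the evaluation map $\mathcal P\times\Theta\to\mathcal J$ is a submersion. The preimage of $\Sigma$ therefore has dimension less than $\dim\Theta$, and its projection to $\Theta$ has measure zero. ∎

We apply the lemma to countably many patterns of coincidences, and fix a system that is generic for all of them. The bookkeeping, points minus relations, resembles Hrushovski's predimension [9].

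Consider two forward orbits $z,z'$, possibly equal. At time $t$, the *values* of $v$ are $z_v(t)$ and $z'_v(t)$. Its *inputs* are $z_{\mathrm{Pa}(v)}(t)$ and $z'_{\mathrm{Pa}(v)}(t)$. A value or input is *new* if it has not occurred at $v$ at an earlier time on either orbit.

Let $p_v(t)$ and $q_v(t)$ count the distinct new values and the distinct new inputs. An input containing a new value is new. Since $v\in\mathrm{Pa}(v)$, we get

$$q_v(t)\ge p_u(t)\quad\text{for }u\in\mathrm{Pa}(v),\qquad e_v(t):=q_v(t)-p_v(t)\ge0. \tag{1}$$

On the values of $s$, draw an edge between $z_s(t)$ and $z'_s(t)$ at each time $t$. Put $\sigma(t)=0$ if these two values are equal or are connected by earlier edges, and $\sigma(t)=1$ otherwise. The edges with $\sigma(t)=1$ form a forest.

**Lemma 5.** *For any two orbits, any ancestral set $A$ and any $T\ge1$,*

$$\sum_{t<T}\sum_{v\in A}d_ve_v(t)\le\sum_{v\in A}d_vp_v(T). \tag{2}$$

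*If the two orbits have the same readings at $s$ for all $t<T$, then*

$$\sum_{t<T}\Big(\sigma(t)+\sum_{v\in V}d_ve_v(t)\Big)\le\sum_{v\in V}d_vp_v(T). \tag{3}$$

*Proof.* The *pattern* of the orbits records which values of each $v\in A$ coincide during times $0,\dots,T$. It also determines which inputs coincide. Let $\mathcal P$ be the manifold of all arrays of values with this pattern. Then

$$\dim\mathcal P=\sum_{v\in A}d_v\sum_{t\le T}p_v(t).$$

As arguments of $g_v$, take its distinct inputs at times $t<T$. Each must be mapped to the value prescribed for the next time step. These equations fix distinct coordinates of $\mathcal J$, so they define a submanifold $\Sigma_0$ with

$$\operatorname{codim}\Sigma_0=\sum_{v\in A}d_v\sum_{t<T}q_v(t).$$

By Lemma 4, a pattern that occurs satisfies $\operatorname{codim}\Sigma_0\le\dim\mathcal P$. This is (2).

For (3), take $A=V$ and use the distinct values of $s$ as arguments of $\varphi_s$. Equality of readings along the edges of the forest gives $\sum_{t<T}\sigma(t)$ further independent equations. ∎

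### A.2. Backtracking and injectivity

The next lemma replaces the invertibility assumption of [11].

**Lemma 6.** *Suppose that $e_v(t)=0$ for all $v\in\mathrm{An}(u)$.*

1. *If $p_u(t)=0$, then $p_v(t)=0$ on $\mathrm{An}(u)$. Moreover, any two states of the orbits at times at most $t$ that agree at $u$ agree on $\mathrm{An}(u)$.*
2. *If $z_u(t)=z'_u(t)$, then $z(t)$ and $z'(t)$ agree on $\mathrm{An}(u)$.*

*Proof.* For part 1, we have $q_u(t)=0$, so (1) gives $p_v(t)=0$ for the parents of $u$. By iteration the same holds on $\mathrm{An}(u)$.

All values are new at time zero, so $t\ge1$. Inequality (2), with $A=\mathrm{An}(u)$ and horizon $t$, shows that $e_v$ also vanishes at all earlier times on $A$. Up to time $t$, each $v\in A$ thus has as many distinct inputs as distinct values. The projection from inputs to values is onto, hence bijective. Agreement at $v$ therefore implies agreement at its parents, and we iterate.

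For part 2, it suffices to show that $z_v(t)=z'_v(t)$ forces the two inputs of $v$ to agree, for each $v\in\mathrm{An}(u)$. If the common value is old, then $p_v(t)=0$ and part 1 applies. If it is new, then both inputs are new and $q_v(t)=p_v(t)=1$, so they coincide. ∎

**Proof of part 1 of Theorem 1.** Let two orbits have the same readings for $t=0,\dots,2N$. With $T=2N+1$, the right side of (3) is at most $2N$. Hence there is a time $t\le2N$ with $\sigma(t)=0$ and $e_v(t)=0$ for all $v$.

Suppose that $z_s(t)\ne z'_s(t)$. These values are then connected by earlier edges, so both are old and $p_s(t)=0$. Lemma 6 gives $p_v(t)=0$ for all $v$. Inequality (3) with horizon $t$ now gives $\sigma=0$ at all earlier times. All earlier edges are therefore loops, and they cannot connect two distinct values. This is a contradiction.

Thus $z_s(t)=z'_s(t)$. Lemma 6 gives $z(t)=z'(t)$, and hence $z(2N)=z'(2N)$. So $g^{2N}$ factors through $\Phi_{s,2N+1}$. The factor is continuous because $M$ is compact. ∎

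If $g$ is a diffeomorphism, it follows that $\Phi_{s,2N+1}$ is injective, and so is a topological embedding.

### A.3. Immersion

We need an explicit instance of linear structural observability (cf. [13]).

**Lemma 7.** *Let $u$ be a node and let $\lambda_1,\dots,\lambda_{N_u}$ be distinct positive numbers. There is a matrix $L$ on $\bigoplus_{v\in\mathrm{An}(u)}\mathbb R^{d_v}$ that respects $G$, has these eigenvalues, and has no eigenvector annihilated by $\ell$, the first coordinate of node $u$. For $\xi\ne0$, the sequence $\ell L^t\xi$ has fewer than $N_u$ zeros.*

*Proof.* Choose a spanning tree on the scalar coordinates, directed towards $\ell$. Use only links within a node or along an edge of $G$. Let $L$ be the adjacency matrix of the tree plus $\mathrm{diag}(\lambda_i)$.

The eigenvector for $\lambda_i$ is supported on the path from $i$ to the root. Normalized at $i$, its root entry is $\prod_j(\lambda_i-\lambda_j)^{-1}\neq0$, where $j$ runs over the other vertices of the path. Thus $\ell L^t\xi$ is a nontrivial combination of $N_u$ distinct real exponentials. By Rolle's theorem it has fewer than $N_u$ real zeros. ∎

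Now let $g$ be a diffeomorphism and $T\ge2N$. Suppose that $\Phi_{s,T}$ is not an immersion. Then there are an orbit $z$ and nonzero tangent vectors $\xi(t)=Dg^t\,\xi(0)$ with

$$d\varphi_s\big(\xi_s(t)\big)=0\qquad(t<T).$$

Use the counts above with $z'=z$, so that $p_v,q_v\in\{0,1\}$. Define two ancestral sets,

$$Y=\{v:\xi_{\mathrm{An}(v)}(0)=0\},\qquad Z=\{v: z_{\mathrm{An}(v)}(T)=z_{\mathrm{An}(v)}(t)\text{ for some }t<T\},$$

and put $D=\sum_{v\in Z}d_v$. Note that $s\notin Y$, and that $p_v(T)=0$ on $Z$. All times counted below lie in $\{0,\dots,T-1\}$.

**Lemma 8.**

1. *We have $e_v(t)=0$ for $v\in Z$. At most $N-D$ times have $e_v(t)\ne0$ for some $v$.*
2. *If $v\notin Z$ and $p_v(t)=0$, then $e_u(t)\ne0$ for some $u\in\mathrm{An}(v)$.*
3. *If $u\in Z\setminus Y$, then $\xi_u(t)=0$ at fewer than $N_u\le D$ times. Also $s\notin Z$.*

*Proof.* Part 1 is (2) for $A=Z$ and for $A=V$.

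If part 2 failed, Lemma 6 would show that $z_{\mathrm{An}(v)}(t)$ repeats an earlier state. Advancing by $T-t$ steps would give $v\in Z$.

For part 3, take $u\in Z$. The pattern on $\mathrm{An}(u)$ already has $\operatorname{codim}\Sigma_0\ge\dim\mathcal P$. Fix $N_u$ distinct times $t_i$ and consider the linear map

$$\xi_{\mathrm{An}(u)}(0)\mapsto\big(\xi_u(t_i)\big)_i .$$

In charts at the distinct values, its matrix is polynomial in the Jacobians of the mechanisms at their distinct inputs. It is injective when every Jacobian of $g_v$ equals the corresponding block row of $L$ from Lemma 7. Failure of injectivity thus defines a proper algebraic subset of the Jacobians, which is a finite union of submanifolds of positive codimension. Lemma 4 excludes it.

If $s\in Z$, the same argument applies to $\big(d\varphi_s(\xi_s(t))\big)_{t<N}$, with every $d\varphi_s$ specialized to $\ell$. It gives $\xi(0)=0$, a contradiction. ∎

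Call a time $t$ *active* if some node $v$ has $q_v(t)=1$ and $\xi_{\mathrm{Pa}(v)}(t)\ne0$.

**Lemma 9.** *The number of active times, plus the number of times with $e_v(t)\ne0$ for some $v\in Y$, is at most $2N-1-D$.*

*Proof.* Define

$$a_v(t)=p_v(t)\,\mathbf 1[\xi_v(t)\ne0],\qquad b_v(t)=q_v(t)\,\mathbf 1[\xi_{\mathrm{Pa}(v)}(t)\ne0],$$

$$\beta_v(t)=q_v(t)-p_v(t+1),\qquad \mu_v(t)=b_v(t)\,\mathbf 1[\xi_v(t+1)=0].$$

An old input produces an old value, so $\beta_v\ge0$. The definitions give

$$b_v(t)\ge a_u(t)\ \text{ for }u\in\mathrm{Pa}(v),\qquad \beta_v(t)+\mu_v(t)\ge b_v(t)-a_v(t+1). \tag{4}$$

Include these numbers in the pattern. Enlarge $\mathcal P$ by a unit vector $\xi(0)$ supported on the nodes with $a_v(0)=1$. This adds $\sum_vd_va_v(0)-1$ dimensions. On $\Sigma_0$, the vectors $\xi(t)$ are smooth functions of $\xi(0)$ and the Jacobians. Impose the following equations:

- $Dg_v\,\xi_{\mathrm{Pa}(v)}(t)=0$ whenever $\mu_v(t)=1$;
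- $d\varphi_s(\xi_s(t))=0$ whenever $a_s(t)=1$.

Work on the open set where the vectors being multiplied are nonzero. Each equation is then a submersion in its own derivative matrix. That matrix is taken at an argument that is new at time $t$, so it occurs in no other equation of the same or an earlier time. The equations are therefore independent.

Apply Lemma 4, using $\sum_{t\le T}p_v(t)-\sum_{t<T}q_v(t)=1-\sum_{t<T}\beta_v(t)$. This gives

$$\sum_{t<T}\Big(a_s(t)+\sum_vd_v\big(\beta_v(t)+\mu_v(t)\big)\Big)\le N-1+\sum_vd_va_v(0).$$

For $v\notin Y$, use the second inequality in (4) and telescope. For $v\in Y$, we have $a_v=b_v=0$ and

$$\sum_{t<T}\beta_v(t)=1-p_v(T)+\sum_{t<T}e_v(t)\ge\sum_{t<T}e_v(t).$$

Since $a_v(T)=0$ on $Z$, we obtain

$$\sum_{t<T}\Big(a_s(t)+\sum_vd_v\big(b_v(t)-a_v(t)\big)\Big)+\sum_{t<T}\sum_{v\in Y}d_ve_v(t)\le N-1+\sum_vd_va_v(T)\le2N-1-D.$$

The first bracket is nonnegative, and it is at least one at an active time. Indeed, if $b_v(t)=a_v(t)$ for all $v$ at such a time, then (4) propagates the value $1$ along a path to $s$, giving $a_s(t)=1$. ∎

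**Proof of part 2 of Theorem 1.** Take $T=3N$. By Lemmas 8 and 9, at least

$$3N-(N-D)-(2N-1-D)=2D+1$$

times are inactive and have $e_v(t)=0$ for all $v$. At each such time, every $v\notin Z$ has $p_v(t)=q_v(t)=1$ by Lemma 8, and hence $\xi_{\mathrm{Pa}(v)}(t)=0$.

In particular, if $u\in Z$ has a child outside $Z$, then $\xi_u$ vanishes at $2D+1$ or more times. Lemma 8 gives $u\in Y$. Because $s\notin Z$, every node of $Z$ is an ancestor of such a $u$. Hence $Z\subseteq Y$.

At the times just found, $\xi(t)$ therefore vanishes both on and off $Z$, a contradiction. So $\Phi_{s,3N}$ is an injective immersion of a compact manifold. Adding readings preserves this. ∎

**Proof of part 3 of Theorem 1.** Take $T=2N$. The graph is acyclic apart from self-loops, and $s\notin Y\cup Z$. We can therefore choose $v\notin Y\cup Z$ whose other ancestors all lie in $Y\cup Z$.

We claim that $\xi_{\mathrm{Pa}(v)}(t)=0$ at no more than $D$ times. If some parent lies in $Z\setminus Y$, this follows from Lemma 8. Otherwise all other parents lie in $Y$. Then $\xi_v(0)\ne0$, and $\xi_v$ evolves by an invertible diagonal block of $Dg$, so it never vanishes.

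Consider any of the remaining times. If $q_v(t)=1$, the time is active. If $q_v(t)=0$, then $p_v(t)=e_v(t)=0$, and Lemma 8 gives an ancestor $u\ne v$ with $e_u(t)\ne0$. This $u$ is not in $Z$, so it is in $Y$.

Lemma 9 now yields $2N-D\le2N-1-D$, a contradiction. Thus $\Phi_{s,2N}$ is an immersion, and $\Phi_{s,2N+1}$ is a smooth embedding. ∎

### A.4. Optimality

Choose $w,w'\in M$ with $w_v\ne w'_v$ for all $v$, and disjoint charts centred at these coordinates. Take $L,L'$ from Lemma 7 for $u=s$, with disjoint spectra. Let $\mathbf 1$ be the all-ones vector. In the charts at $w$, set

$$g_v(z)=z_v+\varepsilon\,\chi_v\big(z_{\mathrm{Pa}(v)}\big)\,(\mathbf 1+Lz)_v ,$$

where $\chi_v$ is a cutoff supported in the charts and equal to one near their centre. Do the same at $w'$ with $L'$, and let $g_v(z)=z_v$ elsewhere. This system respects $G$.

For small $\varepsilon>0$, the map $g$ is a diffeomorphism. The first $2N$ points of the orbits of $w$ and $w'$ stay where the cutoffs equal one, and their $4N$ values at $s$ are distinct. Choose $\varphi_s$ to vanish at these values, with differential $\ell$ at each.

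The map $(z,z')\mapsto\Phi_{s,2N}(z)-\Phi_{s,2N}(z')$ vanishes at $(w,w')$. Its differential there is

$$(\xi,\xi')\mapsto\big(\ell(I+\varepsilon L)^t\xi-\ell(I+\varepsilon L')^t\xi'\big)_{t<2N}.$$

In eigenbases this is a Vandermonde matrix with $2N$ distinct nodes and nonzero column factors, so it is invertible. By the implicit function theorem, every nearby system has a zero near $(w,w')$, and hence off the diagonal. This completes the proof of Theorem 1. ∎

## B. Identifiability Proof

We first prove a statement about latent trajectories that needs no genericity. We then combine it with Theorem 1.

**Theorem 10.** *Under Assumptions 1 and 2, let $A_1,\dots,A_r$ be ancestral sets with intersection $C$. Link two trajectories in $\Omega$ if they agree on some $A_l$ at all times. Then trajectories in the same equivalence class agree on $C$, and at most $K$ classes have a given trajectory on $C$.*

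*Proof.* Each link preserves the trajectory on $C$, which proves the first claim.

For the second, take $K+1$ trajectories that agree on $C$. Cover $\Lambda$ by $K$ boxes contained in $U$. For every $\tau\ge0$, two of the trajectories lie in a common box at time $-\tau$. Some pair $z,z'$ does so for infinitely many $\tau$. We show that $z$ and $z'$ are equivalent.

Put $B_0=V$ and $B_l=A_1\cap\dots\cap A_l$. For each such $\tau$, define hybrid states

$$w^{l,\tau}_v(-\tau)=\begin{cases}z_v(-\tau),&v\in B_l,\\ z'_v(-\tau),&v\notin B_l,\end{cases}\qquad l=0,\dots,r.$$

They lie in the common box, so their forward orbits $w^{l,\tau}(t)$, $t\ge-\tau$, stay in $U$. The orbit $w^{0,\tau}$ is $z$. The orbit $w^{r,\tau}$ is $z'$, because $z$ and $z'$ agree on $B_r=C$.

The initial states of $w^{l-1,\tau}$ and $w^{l,\tau}$ differ only on $B_{l-1}\setminus A_l$. Since $A_l$ evolves autonomously, these two orbits agree on $A_l$ for all $t\ge-\tau$.

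Let $\tau\to\infty$. By compactness of $U$ and a diagonal argument, there is a subsequence along which $w^{l,\tau}(t)$ converges for all $l$ and all $t\in\mathbb Z$. The limits $w^l$ are bi-infinite orbits in $U$, so they belong to $\Omega$. They satisfy $w^0=z$ and $w^r=z'$, and $w^{l-1}$ agrees with $w^l$ on $A_l$. Hence $z$ and $z'$ are equivalent. ∎

**Proof of Theorem 2.** Apply part 1 of Theorem 1 to every sensor and every time window. Two trajectories then have the same record on $S_l$ if and only if they agree on $\mathrm{An}(S_l)$. So $\hat c$ is the class in Theorem 10 for $A_l=\mathrm{An}(S_l)$.

Let $h$ send a class to its trajectory on $C$. By Theorem 10 this map is well defined and at most $K$-to-one. The time shift preserves links, so it acts on classes and commutes with $h$. ∎

**Proof of Corollary 3.** Part 1 follows from Theorem 1 by composing with $\varphi_j$.

For part 2, use the views $\{i\}$ and $\{j\}$. The record of $j$ is a function of either view, so it is constant on each class. By Theorem 1, so is the trajectory of $\mathrm{An}(j)$. Theorem 2 allows at most $K$ classes for each trajectory of $C$, which gives the bound. If $C=\emptyset$, the trajectories of $\mathrm{An}(j)$ form a finite set permuted by the time shift, so each is periodic. ∎
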